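# Closed-Form Multipliers for Robust Data-Driven LQR with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter gives a short proof of the duality theorem behind the data-driven receding-horizon linear quadratic regulator (LQR) of Zheng and Sznaier. For a consistency set with nonempty interior, the theorem characterizes strict robust feasibility through continuous nonnegative multipliers. The original proof combines strong duality with a perturbation theorem for linear programs. Here, one application of the divergence theorem gives the multipliers in closed form, and their continuity is read from the formula. Non-strict feasibility is covered too, apart from one degenerate case in which the statement is false. We also prove the closed-loop guarantees directly. The input and cost bounds hold at every feasible step. Asymptotic stability holds for a feasible start, noise-free execution, a gridded scaling parameter and a detectable plant.

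## I. INTRODUCTION

Noisy measurements determine a linear plant only up to a set of consistent models, and a robust controller must work for all of them. The semidefinite formulation of the LQR [2] was carried over to this setting, with $\ell_\infty$-bounded noise, by Dai and Sznaier [3]. Zheng and Sznaier [1] added input constraints and receding-horizon updates. Their central result [1, Thm. 2] replaces the quantifier over models by multipliers that depend continuously on a test vector. The guarantees for their algorithm are stated in [1, Thm. 3].

The difficulty lies in producing these multipliers. The proof in [1] forms a Lagrangian, invokes strong duality for each test vector, and rewrites the dual as a parametric linear program. It then obtains continuity from the Lipschitz theorem of Mangasarian and Shiau [4]. Related results [5], [6] also separate existence from continuity. They establish lower semicontinuity of a set-valued map and then select from it, in [6] by Michael's theorem.

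We avoid both steps by writing the multipliers down. The contributions are:

1. A proof of the duality theorem that uses only calculus. It needs no duality theory, no Farkas lemma, and no perturbation or selection theorem. The whole argument is Lemma 2 and Theorem 1.
2. A treatment of the passage from non-strict to strict inequalities, which [1] takes for granted, including the one case where it fails.
3. A direct proof of the closed-loop theorem, under the conditions listed in the abstract.

The integral device is borrowed from geometry. Barycentric coordinates on polytopes [7] have been constructed from polar duals and Stokes' theorem [8], and the integrals below are of the dual-volume type discussed in [9]. Lasserre [10] likewise reduces integrals over a polytope to its facets. What is offered here is the use of this device to produce the multipliers of [1]. The closed-loop argument follows the invariant-ellipsoid reasoning of [1] and [11].

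Section II fixes the setting, and Section III treats a known model. Section IV proves the two theorems. Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

The symbols $\succ,\succeq$ refer to definiteness, while $\ge$ between matrices is entrywise. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $*$ denotes a block determined by symmetry. A pair $(A,Q)$ is *detectable* if $A-HQ$ is Schur stable for some $H$.

### B. Divergence Theorem

If $\mathcal C\subset\mathbb R^d$ is a compact polytope with nonempty interior and the vector field $f$ is smooth near $\mathcal C$, then
$$\int_{\mathcal C}\operatorname{div}f=\sum_{\Phi}\int_{\Phi}f^T\nu_\Phi .$$
The sum runs over the facets $\Phi$, and $\nu_\Phi$ is the outward unit normal.

### C. Problem Formulation

The unknown single-input plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad |u_k|\le1,\quad \|w_k\|_\infty\le\epsilon ,$$
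with $x_k\in\mathbb R^n$. Write $X=[A\;\,B]$ and $A_K=A+BK$. For weights $Q\succeq0$ and $R>0$, the LQR cost of a stabilizing gain is the average cost under white noise of unit covariance:
$$J(K)=\operatorname{Tr}\big((Q+K^TRK)\Sigma\big),\qquad \Sigma=\sum_{j\ge0}A_K^j(A_K^j)^T .$$
The aim is to stabilize the plant from data, respect the input bound, and minimize a worst-case bound on $J$.

## III. RECEDING-HORIZON CONSTRAINED LQR

A *design* is a tuple $(P,M,W,\tau,\beta,\gamma)$ with $P\succ0$, $M\in\mathbb R^{1\times n}$, $W\in\mathbb R$ and $\tau,\beta,\gamma>0$. Put $K=MP^{-1}$ and $c=1/\tau+\epsilon$. At the current state $x$, the constraints of [1] read $F(X,x)=\operatorname{diag}(F_1,\dots,F_5)\succeq0$, where
$$F_1=\begin{bmatrix}P-cI&AP+BM\\ *&P\end{bmatrix},\quad F_2=\begin{bmatrix}\beta&M\\ *&P\end{bmatrix},\quad F_3=\begin{bmatrix}\beta&\beta x^T\\ *&P\end{bmatrix},$$
$$F_4=\begin{bmatrix}W&R^{1/2}M\\ *&P\end{bmatrix},\qquad F_5=\gamma-\operatorname{Tr}(QP)-W .$$
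Let $\kappa=KPK^T$ and $v=x^TP^{-1}x$. By Schur complements, $F\succeq0$ is equivalent to
$$P\succeq cI+A_KPA_K^T,\quad \kappa\le\beta,\quad \beta v\le1,\quad R\kappa\le W,\quad \operatorname{Tr}(QP)+W\le\gamma. \tag{1}$$
Likewise, $F\succ0$ is equivalent to the strict form of (1).

**Lemma 1.** If $F(X,x)\succeq0$, then $|Kx|\le1$, $A_K$ is Schur stable, and $J(K)\le\tau\gamma$. Moreover, with $x^+=A_Kx$ and $y=P^{-1}x^+$,
$$x^TQx+R(Kx)^2\le\gamma v,\qquad y^Tx^++c\|y\|^2\le v. \tag{2}$$

*Proof.* Since $xx^T\preceq vP$, (1) gives $(Kx)^2\le v\kappa\le1$ and the first inequality in (2). The second is $z_1^TF_1z_1\ge0$ at $z_1=(y,-P^{-1}x)$. Iterating $\tau P\succeq I+A_K(\tau P)A_K^T$ bounds every partial sum of $\Sigma$ by $\tau P$. Hence $A_K^j\to0$ and $J(K)\le\tau(\operatorname{Tr}(QP)+R\kappa)\le\tau\gamma$. ∎

## IV. DATA-DRIVEN RECEDING-HORIZON LQR

### A. Consistency Set

Let $(\hat x_j,\hat u_j,\hat x_j^+)$, $j=1,\dots,T$, be all training and execution samples collected so far. Let $\Theta$ have the $2T$ columns $\pm(\hat x_j,\hat u_j)$, and let $D$ have the matching columns $\epsilon\mathbf 1\pm\hat x_j^+$. The models consistent with the data form the set
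$$\mathcal C=\{X: S(X)\ge0\},\qquad S(X)=D-X\Theta .$$
The entries of $S$ come in pairs that sum to $2\epsilon$. They are therefore bounded on $\mathcal C$, even if $\mathcal C$ is unbounded.

### B. Closed-Form Multipliers

**Lemma 2.** Let $s_1,\dots,s_m$ be affine functions on $\mathbb R^d$. Suppose that $\mathcal C=\{s_1\ge0,\dots,s_m\ge0\}$ has nonempty interior and that each $s_i$ is bounded on $\mathcal C$. Then every affine function $p$ that is positive on $\mathcal C$ can be written as
$$p=\lambda_0(p)+\sum_{i=1}^m\lambda_i(p)\,s_i,\qquad \lambda_0(p)>0,\quad\lambda_i(p)\ge0, \tag{3}$$
where all coefficients are continuous in $p$ and satisfy $\lambda_i(tp)=t\lambda_i(p)$ for $t>0$.

*Proof.* Along any direction in which all $s_i$ are constant, $p$ is constant too, because it is positive on a whole line. Restricting to the orthogonal complement of these directions, we may assume that $\mathcal C$ is compact. (If the complement is $\{0\}$, take $\lambda_0=p$.)

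Label each facet as $\Phi_i$, using one nonconstant $s_i$ that vanishes on it, and put $\Phi_i=\emptyset$ for unused indices. Fix $\theta\in\mathbb R^d$ and consider the field
$$f(y)=\frac{y-\theta}{p(y)^{d+1}} .$$
Since $\nabla p^T(y-\theta)=p(y)-p(\theta)$,
$$\operatorname{div}f=(d+1)\,p(\theta)\,p^{-d-2}-p^{-d-1}.$$
On $\Phi_i$ the outward normal is $\nu=-\nabla s_i/\|\nabla s_i\|$, so $(y-\theta)^T\nu=s_i(\theta)/\|\nabla s_i\|$. The divergence theorem gives
$$p(\theta)\,(d+1)\int_{\mathcal C}p^{-d-2}\;=\;\int_{\mathcal C}p^{-d-1}\;+\sum_{\Phi_i\ne\emptyset}\frac{s_i(\theta)}{\|\nabla s_i\|}\int_{\Phi_i}p^{-d-1}. \tag{4}$$
Dividing by $(d+1)\int_{\mathcal C}p^{-d-2}>0$ yields (3). The coefficients are ratios of integrals of positive functions over fixed compact sets, so their signs, continuity and homogeneity are visible in (4). ∎

### C. Duality

Partition a test vector $z=(z_1,\dots,z_5)$ according to the blocks of $F$, and write $z_1=(a,b)$ with $a,b\in\mathbb R^n$. Then
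$$p_z(X):=z^TF(X,x)z=g(z)+\operatorname{Tr}\big(XY(z)\big),$$
where
$$g(z)=z^TF(0,x)z,\qquad Y(z)=2\begin{bmatrix}P\\ M\end{bmatrix}ba^T .$$

**Theorem 1** (cf. [1, Thm. 2]). Assume $\operatorname{int}\mathcal C\ne\emptyset$, and fix a state $x$ and a design. Then $F(X,x)\succ0$ for all $X\in\mathcal C$ if and only if there is a continuous $2T\times n$ matrix function $\Lambda(z)\ge0$ on $\|z\|\le1$ such that
$$\Theta\Lambda(z)=-Y(z), \tag{5}$$
$$g(z)-\operatorname{Tr}\big(D\Lambda(z)\big)>0\quad\text{for }z\ne0. \tag{6}$$

*Proof.* For every matrix $\Lambda$, the definition of $S$ gives
$$p_z(X)=\big[g(z)-\operatorname{Tr}(D\Lambda)\big]+\operatorname{Tr}\big(S(X)\Lambda\big)+\operatorname{Tr}\big(X(Y(z)+\Theta\Lambda)\big). \tag{7}$$

**Sufficiency:** If (5) and (6) hold, then (7) shows that $p_z>0$ on $\mathcal C$ for $0<\|z\|\le1$.

**Necessity:** For $z\ne0$, apply Lemma 2 to $p_z$ and the entries of $S$. Arranging the coefficients in a matrix $\Lambda(z)\ge0$ gives, for all $X$,
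$$p_z(X)=\lambda_0(p_z)+\operatorname{Tr}\big(S(X)\Lambda(z)\big).$$
Compare this with (7). The linear terms give (5), and the constant terms give (6). The function $\Lambda$ is continuous for $z\neq0$ and satisfies $\Lambda(tz)=t^2\Lambda(z)$, so $\Lambda(0)=0$ extends it continuously. ∎

The point $z=0$ must be excluded from (6), as it is in the proof in [1], because $p_0=0$.

### D. Non-Strict Inequalities

Call a design *feasible* if $F(X,x)\succeq0$ on $\mathcal C$. The proof in [1] identifies feasibility with strict feasibility, and under that reading Theorem 1 is already the complete result. The next statement settles the literal reading.

**Corollary 1.** Assume $\operatorname{int}\mathcal C\ne\emptyset$. A feasible design exists if and only if some design admits a multiplier as in Theorem 1, with one exception. If $\mathcal C$ is unbounded and a feasible design has $|Kx|=1$, then no design admits such a multiplier.

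*Proof.* A design with a multiplier is feasible by Theorem 1. Conversely, take a feasible design outside the exceptional case. We make it strictly feasible, after which Theorem 1 applies.

By (1), $A_K$ is bounded on $\mathcal C$. Increasing $\tau$ gives the first inequality in (1) a uniform margin. This margin survives small changes of $P$ with $K$ fixed and, if $\mathcal C$ is bounded, small changes of $K$. In the bounded case, shrink $K$ slightly. In either case we now have $|Kx|<1$ and $\kappa v\le1$.

Replace $P$ by $P+\delta xx^T$ with $\delta>0$ small, keeping $K$. The product $\kappa v$ becomes
$$\frac{\kappa v+\delta v\,(Kx)^2}{1+\delta v}<1 .$$
Hence $\beta$, and then $W$ and $\gamma$, can be chosen to make all of (1) strict.

If $\mathcal C$ is unbounded, then $\eta^T\Theta=0$ for some $\eta\ne0$. Boundedness of $A_K$ on $\mathcal C$ forces $\eta^T\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]=0$, which determines $K$. Since strict feasibility implies $|Kx|<1$, it is impossible in the exceptional case. ∎

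**Remark 1.** The formula for $Y$ is printed in [1] with $ab^T$ in place of $ba^T$, which transposes the off-diagonal blocks of $F_1$. The proof of Theorem 1 applies unchanged to that matrix, and Corollary 1 holds for either version. Indeed, let $G=F_1+c\operatorname{diag}(I,0)$. The transposed version is $G-c\operatorname{diag}(0,I)$, up to swapping blocks. If either version is positive definite on $\mathcal C$, then so is $G$, whose values on $\mathcal C$ form a compact set. Multiplying $(P,M,W,\beta,\gamma)$ by a large constant then makes both versions positive definite.

### E. Closed-Loop Guarantees

Fix $r\ge1$. Let $\mathcal Q$ be the cone of polynomials $\sigma_0+\sigma_1(1-\|z\|^2)$, where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2r$ and $2r-2$. A *certificate* for a design is a polynomial matrix $\Lambda$ satisfying (5), such that $g-\operatorname{Tr}(D\Lambda)$ and all entries of $\Lambda$ lie in $\mathcal Q$. We make no claim that this restriction is lossless.

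**Algorithm 1** ([1, Alg. 2]). Given training data, $x_1$, $P_0\succ0$ and $\tau_0>0$, repeat for $k=1,2,\dots$:

1. Minimize $\tau\gamma$ over the designs that satisfy $\tau\le\tau_{k-1}$ and $P\succeq P_{k-1}$ and have a certificate for the current data and state $x_k$.
2. Apply $u_k=K_kx_k$.
3. Append $(x_k,u_k,x_{k+1})$ to the data.

As in [1], the minimum in step 1 is taken to be attained when the program is feasible. Let $\mathcal C_k$ be the consistency set at step $k$, and put $V_k=x_k^TP_k^{-1}x_k$.

**Theorem 2** (cf. [1, Thm. 3]). Let $(A,B)$ be the plant that generates the data.

1. At every feasible step, $|u_k|\le1$. Also, $K_k$ stabilizes every model in $\mathcal C_k$, including $(A,B)$, with cost at most the minimized quantity $\tau_k\gamma_k$.
2. Suppose the first step is feasible and $w_k=0$ during execution. Then every step is feasible, $\tau_k\gamma_k$ is nonincreasing, and $V_k$ decreases strictly while $x_k\ne0$.
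3. Suppose also that $(A,Q)$ is detectable and that $\tau$ is searched over a set bounded below by some $\tau_{\min}>0$, such as a finite grid. Then the origin is asymptotically stable. Its region of attraction contains every state at which the first step is feasible.

*Proof.* **Constraint Satisfaction and Cost:** Elements of $\mathcal Q$ are nonnegative on the unit ball. So (7) gives $F(X,x_k)\succeq0$ on $\mathcal C_k$, and Lemma 1 proves part 1.

**Feasibility:** A certificate survives new data, by padding $\Lambda$ with zero rows. It can also be moved to any state $x'$ with $\beta x'^TP^{-1}x'\le1$. To do so, set $z_3=0$ in $\Lambda$. This preserves (5) and membership in $\mathcal Q$, because $\|z_3\|^2$ is a sum of squares. The new $g-\operatorname{Tr}(D\Lambda)$ is the old one at $z_3=0$ plus the sum of squares $z_3^TF_3(x')z_3$, so it lies in $\mathcal Q$.

Put $y_k=P_k^{-1}x_{k+1}$. By (2), $y_k^Tx_{k+1}\le V_k\le1/\beta_k$. Hence the design of step $k$ is admissible at step $k+1$, and $\tau_{k+1}\gamma_{k+1}\le\tau_k\gamma_k$. Since $P_{k+1}\succeq P_k$ and $\tau_k\le\tau_0$, (2) also gives
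$$V_{k+1}\le y_k^Tx_{k+1}\le V_k-\|y_k\|^2/\tau_0 . \tag{8}$$
This proves part 2 and shows that $y_k\to0$.

**Asymptotic Stability:** Fix one design admissible at the first step, and consider initial states in its ellipsoid $\{\beta x^TP^{-1}x\le1\}$. The design is admissible at all of them, so every resulting run has $\gamma_k\le\tau\gamma/\tau_{\min}$. Choose $H$ with $A-HQ$ Schur stable, and write
$$x_{k+1}=(A-HQ)x_k+e_k,\qquad e_k=HQx_k+Bu_k .$$
By (2), $\|e_k\|\le c_1\sqrt{V_k}$, and $V_k\le V_1\le x_1^TP_0^{-1}x_1$. Therefore $\|x_k\|\le c_2\|x_1\|$, with $c_1,c_2$ uniform over the ellipsoid. Now (8) gives $V_{k+1}\le\|y_k\|\,\|x_{k+1}\|\to0$. Thus $e_k\to0$, and so $x_k\to0$. ∎

**Remark 2.** The conditions in parts 2 and 3 are not listed in [1, Thm. 3]. They relate to that paper as follows.

- Its stability proof also sets $w_k=0$. Persistent noise rules out convergence to the origin.
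- Its proof of Theorem 3 invokes [1, Thm. 1], which assumes that $A$ is Schur stable. Detectability is weaker, and it also holds for every $A$ when $Q\succ0$.
- It proposes a grid for $\tau$, and some such restriction is needed when $\epsilon>0$. Otherwise, multiply $(P,M,W,\beta,\gamma,\Lambda)$ by $s>1$ and choose $\tau'$ with $1/\tau'+\epsilon=s(1/\tau+\epsilon)$. This preserves admissibility and lowers the cost, so no minimizer exists.

The stability argument written in [1] establishes the decrease of $V_k$, which is part 2 here. To conclude from it, one tacitly needs a bound $P_k\preceq\bar pI$. Given such a bound, neither the grid nor detectability is required: (8) yields $V_{k+1}\le V_k/(1+(\tau_0\bar p)^{-1})$, and $\|x_k\|^2\le\bar pV_k$. We do not claim convergence when both this bound and the hypotheses of part 3 are absent.

## V. EXAMPLES

**Example 1.** Let $\mathcal C=[0,1]$, $s_1=\theta$ and $s_2=1-\theta$. For an affine $p$ with $p(0)=p_0>0$ and $p(1)=p_1>0$, formula (4) becomes
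$$p(\theta)=\frac{p_0p_1+p_1^2\,\theta+p_0^2\,(1-\theta)}{p_0+p_1},$$
which can be checked at the two endpoints.

**Example 2.** The exception in Corollary 1 does occur. Take $n=1$, $\epsilon=\tfrac12$, the single sample $(1,1,0)$ and the state $x=1$. Then $\mathcal C=\{|A+B|\le\tfrac12\}$ is unbounded and has nonempty interior. The design $P=M=\beta=2$, $\tau=1$, $W=2R$, $\gamma=2Q+2R$ satisfies (1) on $\mathcal C$ and has $Kx=1$. Thus the problem is feasible, yet no design satisfies (5) and (6) with $\Lambda\ge0$.

## VI. CONCLUSIONS

When the consistency set has nonempty interior, the multipliers for strictly feasible designs in [1] are ratios of facet and volume integrals. The single identity (4) supplies their existence, sign and continuity, replacing both strong duality and the perturbation theory of linear programs. The closed-loop guarantees, under the conditions of Theorem 2, need only the algebraic identity (7) and the one-step estimates of Lemma 1.

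## REFERENCES

[1] J. Zheng and M. Sznaier, "Robust data-driven receding-horizon control for LQR with input constraints," arXiv:2510.06117, 2025.

[2] E. Feron, V. Balakrishnan, S. Boyd, and L. El Ghaoui, "Numerical methods for $H_2$ related problems," in *Proc. American Control Conference*, 1992, pp. 2921–2922.

[3] T. Dai and M. Sznaier, "Data-driven quadratic stabilization and LQR control of LTI systems," *Automatica*, vol. 153, 111041, 2023.

[4] O. L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems," *SIAM J. Control Optim.*, vol. 25, no. 3, pp. 583–595, 1987.

[5] J. Miller and M. Sznaier, "Analysis and control of input-affine dynamical systems using infinite-dimensional robust counterparts," arXiv:2112.14838.

[6] J. Miller, T. Dai, and M. Sznaier, "Data-driven stabilizing and robust control of discrete-time linear systems with error in variables," arXiv:2210.13430.

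[7] J. Warren, "Barycentric coordinates for convex polytopes," *Adv. Comput. Math.*, vol. 6, pp. 97–108, 1996.

[8] T. Ju, S. Schaefer, J. Warren, and M. Desbrun, "A geometric construction of coordinates for convex polyhedra using polar duals," in *Eurographics Symposium on Geometry Processing*, 2005, pp. 181–186.

[9] N. Arkani-Hamed, Y. Bai, and T. Lam, "Positive geometries and canonical forms," arXiv:1703.04541, Sec. 7.4.

[10] J. B. Lasserre, "Integration on a convex polytope," *Proc. Amer. Math. Soc.*, vol. 126, no. 8, pp. 2433–2441, 1998.

[11] M. V. Kothare, V. Balakrishnan, and M. Morari, "Robust constrained model predictive control using linear matrix inequalities," *Automatica*, vol. 32, no. 10, pp. 1361–1379, 1996.
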